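\documentclass[11pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\nlo}{\underline{n}}
\newcommand{\nhi}{\overline{n}}

\title{Break-Even Lead-Time Quotations in Make-To-Order Systems with Delay-Averse Customers:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an observable M/M/1 system whose customers have CARA utility, pay a fixed entrance fee, and are compensated at a fixed rate, not above their waiting cost rate, for delay beyond a quoted lead-time. Benioudakis, Burnetas and Ioannou characterized the optimal dynamic and single quotations, both for the provider and for a social optimizer. We give a short proof of this characterization. Its main step is that the social benefit generated by an entering customer is largest at the quote under which a late customer has zero expected utility. This step uses no special property of the Gamma or queueing distributions, and it also shows that the customer accepts the quote. The optimal thresholds of dynamic policies follow from a running average.

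Three of the four original theorems are recovered as stated. The fourth asserts that a socially optimal single quote always exists, and we show by an example that this is false. For that problem we obtain the optimal value and, under partial compensation, a necessary and sufficient condition for it to be attained.
\end{abstract}

\section{Introduction}
A Make-To-Order firm that promises a lead-time and pays for lateness insures its customers against long delays. When customers see the queue before they order, the promise has a second role, since it decides in which states they are willing to join. A good quotation policy must therefore both share risk and control congestion.

\citet{BBI}, hereafter BBI, study these two roles in an M/M/1 queue with Constant Absolute Risk Aversion (CARA). Their main result, stated as Theorems 1--4, is the solution of four problems: the objective is the provider's profit or the social benefit, and the quote is either dynamic, i.e., state-dependent, or single. Most of the technical work concerns the social benefit. To show that it is unimodal in the quote, BBI compare hazard rates of Gamma distributions and compute a limit by L'H\^opital's rule. They then derive the sojourn time distribution of a finite-capacity queue and repeat both steps for it.

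This raises the question of how much of the distributional analysis is needed. The main contribution of this paper is to show that it can be dropped. A longer quote affects only the customers who are late. If $X$ is the delay, $U$ the realized utility, $r$ the coefficient of risk aversion and $l$ the compensation rate, then the derivative in the quote $d$ of the social benefit per entering customer is
\[
rl\,\Pr(X>d)\,E(U\mid X>d).
\]
The last factor decreases in $d$, because the late customers then wait longer and are paid less. The best quote is thus the one at which they break even. Since the form of the distribution plays no role, one lemma serves both dynamic and single quotes. The lemma also shows that the break-even quote is acceptable to the customer, which removes a case distinction from BBI's dynamic solution. A second, classical, observation on running averages gives the thresholds.

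We recover Theorems 1--3 of BBI in full, with their optimal quotes and threshold rules. Their Theorem 4 cannot be proved as stated, because a socially optimal single quote need not exist. We prove a corrected version and give a counterexample that can be checked by hand. The numbering of BBI's results, and the correction, refer to the arXiv version dated September 4, 2020; we have not examined any later version.

Section \ref{lit} reviews related work and Section \ref{model} sets up the model. Sections \ref{profit} and \ref{social} treat the provider and the social optimizer. Section \ref{example} gives the counterexample and Section \ref{concl} concludes. The proofs are in Appendix A, and Appendix B covers the boundary case of full compensation. No result of BBI is used.

\section{Literature Review}\label{lit}
Balking thresholds in observable queues go back to \citet{Naor}; see \citet{HH} for a survey. \citet{Knudsen} allows several servers and a general decreasing sequence of benefits. \citet{CF} study state-dependent prices, and \citet{HS} compare the social and monopoly thresholds in a general setting. The unimodality of the reward rate in the threshold is a standard fact in this literature. Our Lemma \ref{avg} only arranges its proof as a running average.

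Regarding compensation for delay, \citet{ABK} consider tariffs that depend on the realized delay of risk-averse customers. \citet{BBI19} analyze lead-time quotes in an unobservable queue, and we use their way of writing the net benefit in \eqref{U}. The work closest to ours is \citet{BBI}. The model, the reduction to a fixed threshold and the form of the optimal policies are theirs, and our argument for the provider's quotes at a fixed threshold is essentially theirs as well. We know of no other proof of their results.

A quoted lead-time is a deductible in the sense of insurance theory. \citet{Arrow} shows the optimality of deductible contracts, and \citet{Mossin} and \citet{MO} study the choice of the deductible. Locating it through the monotonicity of an expected marginal utility, conditional on the loss exceeding the deductible, is a known device there; see, e.g., \citet{CW}. Lemma \ref{even} brings this device to the quotation problem, where CARA utility turns it into a break-even condition.

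\section{Model Description}\label{model}
Orders are processed in a First-Come-First-Served M/M/1 queue with arrival rate $\lambda>0$ and service rate $\mu>0$; let $\rho=\lambda/\mu$. Service is worth $R$, the entrance fee is $p\le R$, and we write $b=R-p$. Time in the system costs $c>0$ per unit, and time beyond the quote $d\in[0,\infty]$ is compensated at rate $l\in[0,c]$. The quote $d=\infty$ means no compensation. With $u(y)=(1-e^{-ry})/r$, $r>0$, a customer whose delay is $x$ has utility
\begin{equation}\label{U}
U(x,d)=u\bigl(b-cx+l(x-d)^+\bigr)=u\bigl(b-(c-l)x-l\min(x,d)\bigr).
\end{equation}
The delay of a customer who finds $n$ others is $X_n\sim Gamma(n+1,\mu)$. If she joins, her expected utility and the provider's expected profit are
\[
B_n(d)=E\,U(X_n,d),\qquad G_n(d)=p-lE(X_n-d)^+ .
\]
She observes $n$ and joins if and only if $B_n(d)\ge0$.

If $l=0$ the quotes have no effect, and if $\mu\le r(c-l)$ then $B_n\equiv-\infty$ and nobody joins. In both cases every policy is optimal. Leaving $l=c$ to Appendix B, we assume from now on that
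\begin{equation}\label{standing}
0<l<c,\qquad v:=\mu-r(c-l)>0 .
\end{equation}
Then $B_n(d)$ is finite for $d<\infty$. By monotone convergence $B_n$ and $G_n$ are continuous on $[0,\infty]$, with $B_n(\infty)=-\infty$ allowed. Clearly $B_n$ is decreasing and $G_n$ strictly increasing in $d$. Since $X_{n+1}$ is $X_n$ plus a service time, both are decreasing in $n$, and $B_n(d)$ strictly so for $d<\infty$. Here and below, monotonicity is weak unless it is called strict.

A dynamic policy is a sequence of quotes $(d_0,d_1,\ldots)$, and a single quotation policy is a constant sequence. The balking threshold of a policy is the first $k$ with $B_k(d_k)<0$. The queue then has the stationary distribution $q(n;k)=\rho^n/\sum_{j=0}^k\rho^j$, $0\le n\le k$, so the profit and the social benefit per unit time are
\begin{equation}\label{obj}
\lambda\sum_{n<k}q(n;k)\,G_n(d_n)\qquad\text{and}\qquad
\lambda\sum_{n<k}q(n;k)\,(G_n+B_n)(d_n).
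\end{equation}
Their suprema are denoted by $P^*,S^*$ over dynamic policies and by $P_c^*,S_c^*$ over single quotes. We write $P(k,d)$ and $S(k,d)$ for the expressions in \eqref{obj} with $d_n\equiv d$, whether or not $d$ induces the threshold $k$.

We first describe the feasible thresholds. Let $d^P_n$ be the largest $d\in[0,\infty]$ with $B_n(d)\ge0$, let $d^P_n=-1$ if there is none, and put $d^P_{-1}=\infty$. A customer in state $n$ thus accepts the quote $d$ exactly when $d\le d^P_n$. Let
\[
\nlo=\left\lfloor\frac{rb}{\ln\frac{\mu}{\mu-rc}}\right\rfloor,\qquad
\nhi=\left\lfloor\frac{rb}{\ln\frac{\mu}{v}}\right\rfloor,\qquad
K=\{\nlo,\ldots,\nhi\},
\]
where $\nlo=0$ if $\mu\le rc$.

\begin{proposition}\label{range}
We have $\infty=d^P_{\nlo-1}>d^P_{\nlo}>\cdots>d^P_{\nhi}=-1$. In both classes of policies the feasible thresholds are the elements of $K$, and the single quotes that induce $k\in K$ form the nonempty interval
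\[
I_k=\{d\in[0,\infty]:\ d^P_k<d\le d^P_{k-1}\}.
\]
\end{proposition}

The next lemma will select the threshold in both dynamic problems.

\begin{lemma}\label{avg}
Let $(w_n)_{0\le n<\nhi}$ be a decreasing real sequence and $V(k)=\lambda\sum_{n<k}q(n;k)w_n$. Let $\tilde n$ be the first $k<\nhi$ with $\mu w_k<V(k)$, or $\tilde n=\nhi$ if there is none. Then $V$ increases up to $\tilde n$ and strictly decreases from there on. Hence $n^*(w)=\max(\nlo,\tilde n)$ maximizes $V$ on $K$.
\end{lemma}

Written out, the test $\mu w_k<V(k)$ reads
\[
w_k\sum_{n=0}^{k}\rho^n-\rho\sum_{n=0}^{k-1}\rho^nw_n<0 .
\]
For the two sequences used below, this is the rule of BBI's Propositions 3 and 7.

\section{Profit Maximization-Optimal Quotation Policy}\label{profit}
The profit from an entering customer increases with the quote. Once the threshold is fixed, the provider therefore quotes as much as the customers will accept.

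\subsection{Dynamic quotation}
Under a dynamic policy this can be done separately in each state.

\begin{theorem}\label{T1}
Assume \eqref{standing}. Among dynamic policies with threshold $k\in K$, the profit is maximized exactly when $d_n=d^P_n$ for $n<k$, with any quote $d_k>d^P_k$. The sequence $w_n=G_n(d^P_n)$, $n<\nhi$, is decreasing, the threshold $n_P=n^*(w)$ is optimal, and
\[
P^*=\lambda\sum_{n<n_P}q(n;n_P)\,G_n(d^P_n).
\]
\end{theorem}

\subsection{Single quotation}
A single quote is limited by the last customer who is meant to join.

\begin{theorem}\label{T2}
Assume \eqref{standing}. Among single quotes with threshold $k\in K$, the profit is maximized by $d^P_{k-1}$, which is infinite for $k=\nlo$ and strictly decreasing in $k$. An optimal single quote exists, and
\[
P_c^*=\max_{k\in K}P(k,d^P_{k-1}).
\]
\end{theorem}

\section{Social Benefit-Optimal Quotation Policy}\label{social}
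For the social optimizer a longer quote saves compensation but lowers the customer's utility. The next lemma settles this trade-off for a general delay distribution.

\begin{lemma}\label{even}
Let $0<l\le c$. Let $X>0$ have a density that is positive on $(0,\infty)$, with $EX$ and $Ee^{r(c-l)X}$ finite. Put $B(d)=E\,U(X,d)$ and $G(d)=p-lE(X-d)^+$, and suppose that $B(0)\ge0$. Then:
\begin{itemize}
\item[(i.)] The function $\varphi(d)=E(U(X,d)\mid X>d)$ is strictly decreasing on $[0,\infty)$ and has a zero $\delta\in[0,b/c]$.
\item[(ii.)] $G+B$ is strictly increasing on $[0,\delta]$ and strictly decreasing on $[\delta,\infty]$.
\item[(iii.)] $B(\delta)\ge0$.
\end{itemize}
\end{lemma}

We call $\delta$ the \emph{break-even quote} of $X$.

\subsection{Dynamic quotation}
For $n<\nhi$ we have $B_n(0)\ge0$, so $X_n$ has a break-even quote, which we denote by $d^S_n$. By Lemma \ref{even}, $d^S_n\le\min(b/c,\,d^P_n)$.

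\begin{theorem}\label{T3}
Assume \eqref{standing}. Among dynamic policies with threshold $k\in K$, the social benefit is maximized exactly when $d_n=d^S_n$ for $n<k$, with any quote $d_k>d^P_k$. The sequence $w_n=(G_n+B_n)(d^S_n)$, $n<\nhi$, is decreasing, the threshold $n_S=n^*(w)$ is optimal, and
\[
S^*=\lambda\sum_{n<n_S}q(n;n_S)\,(G_n+B_n)(d^S_n).
\]
\end{theorem}

The proof needs no formula for $d^S_n$, but an explicit equation is easy to obtain. Multiplying the $Gamma(n+1,\mu)$ density by $e^{r(c-l)x}$ gives $(\mu/v)^{n+1}$ times the $Gamma(n+1,v)$ density. If $\overline F_{n,\mu}$ and $\overline F_{n,v}$ are the two tail functions, then $d^S_n$ is the zero of
\begin{equation}\label{explicit}
rE\bigl(U(X_n,d)\mathbf 1_{\{X_n>d\}}\bigr)=\overline F_{n,\mu}(d)-e^{-r(b-ld)}(\mu/v)^{n+1}\,\overline F_{n,v}(d).
\end{equation}
Up to a positive factor, this is the function $a(d)$ in BBI's Proposition 5. That proposition truncates the zero at $d^P_n$; by Lemma \ref{even}(iii.) the truncation never changes it.

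\subsection{Single quotation}
Fix $k\in K$ with $k\ge1$. The delay of an entering customer is the mixture of $X_0,\ldots,X_{k-1}$ with weights proportional to $q(n;k)$. It satisfies the hypotheses of Lemma \ref{even}, because each component does. Let $\delta_k$ be its break-even quote, and put $\delta_0=\infty$.

For $k\ge1$, $\delta_k$ is the zero of the sum of \eqref{explicit} over $n<k$ with weights $q(n;k)$. Up to a positive factor, this sum is the function $a_c(d)$ as it is used in the proof of BBI's Proposition 8. The point of the closure of $I_k$ nearest to $\delta_k$ is
\[
\hat d_k=\min\bigl(d^P_{k-1},\,\max(\delta_k,d^P_k)\bigr).
\]
It is decreasing in $k$, since $\hat d_{k+1}\le d^P_k\le\hat d_k$.

\begin{theorem}\label{T4}
Assume \eqref{standing}. For $k\in K$, the supremum of $S(k,\cdot)$ on $I_k$ is $S(k,\hat d_k)$. If $\delta_k>d^P_k$, it is attained at $\hat d_k$, and only there when $k\ge1$. Otherwise it is not attained, and it is approached as $d\downarrow d^P_k$. Consequently
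\[
S_c^*=\max_{k\in K}S(k,\hat d_k),
\]
and a socially optimal single quote exists if and only if $\delta_k>d^P_k$ for some maximizing $k$.
\end{theorem}

\section{A Numerical Counterexample}\label{example}
Theorem 4 of BBI asserts existence with no condition. It rests on their Lemma 4, according to which a threshold $k$ whose supremum is not attained cannot be optimal. The proof of that lemma treats the excluded endpoint $d^P_k$ as a quote with threshold $k-1$. However, $d^P_k\in I_{k+1}$: at this quote one \emph{more} customer joins, and her entry may lower the social benefit. The following example shows that the statement itself fails, even with $\rho<1$, $p>0$ and $\mu>rc$.

\begin{proposition}\label{counter}
Let $\lambda=0.9$, $\mu=c=1$, $R=2.5$, $p=l=0.5$ and $r=0.1$. Then no single quote $d\in[0,\infty]$ maximizes the social benefit.
\end{proposition}

In this example the best threshold is $1$. The social optimizer would like to quote at most $2$, but any such quote also attracts the customer in state $1$. The obstacle is that indifferent customers join. If the customer in state $k$ could be made to balk at the quote $d^P_k$, the value in Theorem \ref{T4} would always be achieved.

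\section{Conclusions}\label{concl}
The four quotation problems reduce to two elementary facts. The social benefit per entering customer peaks where late customers break even, and the reward rate of a threshold policy is a running average. These give the optimal dynamic policies for both objectives and, with the monotonicity of the profit, the optimal values under a single quote. The social value under a single quote may only be approachable.

Lemma \ref{even} does not use exponential service times, so it may be useful in other queueing models. The threshold rule of Lemma \ref{avg}, on the other hand, relies on the M/M/1 stationary distribution.

\section*{Appendix A}

\begin{proof}[Proof of Proposition \ref{range}]
We have $Ee^{sX_n}=(\mu/(\mu-s))^{n+1}$ for $s<\mu$, and $Ee^{sX_n}=\infty$ otherwise. Taking $s=rc$ and $s=r(c-l)$ shows that $B_n(\infty)\ge0$ exactly when $n<\nlo$, and $B_n(0)\ge0$ exactly when $n<\nhi$. So $d^P_n=\infty$ for $n<\nlo$ and $d^P_n=-1$ for $n\ge\nhi$, and every threshold lies in $K$. For $\nlo\le n<\nhi$ the quote $d^P_n$ is finite and $B_{n+1}(d^P_n)<B_n(d^P_n)=0$, whence $d^P_{n+1}<d^P_n$. The description of $I_k$ follows, and $d^P_{k-1}\in I_k$.
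\end{proof}

\begin{proof}[Proof of Lemma \ref{avg}]
Since $\lambda=\rho\mu$, $V(k)$ is the average of $0,\mu w_0,\ldots,\mu w_{k-1}$ with weights $1,\rho,\ldots,\rho^k$. Thus $V(k+1)$ is an average of $V(k)$ and $\mu w_k$ with positive weights. If $\mu w_k\ge V(k)$, then $V(k+1)\ge V(k)$. If $\mu w_k<V(k)$, then $\mu w_k<V(k+1)<V(k)$, and since $w$ is decreasing the same case occurs at every later index.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
A policy has threshold $k$ exactly when $d_n\le d^P_n$ for $n<k$ and $d_k>d^P_k$. Each $G_n$ is strictly increasing, so the best choice is $d_n=d^P_n$ for a dynamic policy, and the right endpoint of $I_k$ for a single quote. As $K$ is finite, Theorem \ref{T2} follows from Proposition \ref{range}. Theorem \ref{T1} follows from Lemma \ref{avg}, because $G_{n+1}(d^P_{n+1})\le G_n(d^P_{n+1})\le G_n(d^P_n)$ for $n+1<\nhi$.
\end{proof}

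\begin{proof}[Proof of Lemma \ref{even}]
$(i.)$ By \eqref{U},
\[
r\varphi(d)=1-e^{-r(b-ld)}\,E\bigl(e^{r(c-l)X}\mid X>d\bigr).
\]
The conditional mean is continuous in $d$. It is also increasing, since raising $d$ removes only the smallest values from the average. Hence $\varphi$ is continuous and strictly decreasing. We have $\varphi(0)=B(0)\ge0$. At $d=b/c$ a late customer has net benefit $-(c-l)(X-d)\le0$, so $\varphi(b/c)\le0$.

$(ii.)$ For fixed $x$, the total benefit $p-l(x-d)^++U(x,d)$ is continuous in $d$ and constant for $d\ge x$. Since $u'=1-ru$, its derivative for $d<x$ is
\[
l-l\bigl(1-rU(x,d)\bigr)=rl\,U(x,d).
\]
For bounded $d$, this is at most a constant times $e^{r(c-l)x}$ in absolute value. We may therefore differentiate under the expectation:
\[
(G+B)'(d)=rl\,\Pr(X>d)\,\varphi(d).
\]
The claim follows from $(i.)$, and it extends to $d=\infty$ by monotone convergence.

$(iii.)$ The event $\{X>\delta\}$ contributes zero to $B(\delta)$. On $\{X\le\delta\}$ the net benefit is $b-cX\ge b-c\delta\ge0$.
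\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{even}, $d^S_n$ is the unique maximizer of $G_n+B_n$ on $[0,\infty]$, and the customer accepts it. This gives the best quotes for each threshold. The maximum $w_n$ decreases in $n$ because the function $G_n+B_n$ does, so Lemma \ref{avg} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
If $k=0\in K$, then $S(0,\cdot)=0$ and $\hat d_0=\delta_0=\infty\in I_0$. For $k\ge1$, $S(k,\cdot)$ is a positive multiple of the function $G+B$ of the mixture. By Lemma \ref{even}(ii.), its unique maximizer on the closure of $I_k$ is $\hat d_k$. This point belongs to $I_k$ if $\delta_k>d^P_k$, and otherwise it is the excluded endpoint $d^P_k$. In both cases $S(k,\hat d_k)$ is the supremum on $I_k$, by continuity. It remains to note that the finitely many intervals $I_k$ partition $[0,\infty]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
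Here $b/c=2$ and $K=\{1,2,3\}$. From $e^{-0.2}<0.819$ we obtain
\[
B_0(\infty)=10\Bigl(1-\frac{e^{-0.2}}{0.9}\Bigr)>0.9,\qquad
B_1(\infty)=10\Bigl(1-\frac{e^{-0.2}}{0.81}\Bigr)>-0.12 .
\]
The quote $\infty$ has threshold $1$ and yields $S(1,\infty)>0.9\cdot1.4/1.9>0.66$. Since $u(y)\le y$, for all parameter values we have
\begin{equation}\label{bound}
(G_n+B_n)(d)\le R-c(n+1)/\mu .
\end{equation}
Here the right side equals $1.5,\ 0.5,\ -0.5$ for $n=0,1,2$. So for $k=2,3$ and every $d$,
\[
S(k,d)\le\frac{0.9\,(1.5+0.9\cdot0.5)}{1+0.9+0.81}<0.65 .
\]
An optimal quote must therefore lie in $I_1$.

Lemma \ref{even}, applied to $X_1$, gives $(G_1+B_1)(2)\ge(G_1+B_1)(\infty)$. Also $E(X_1-2)^+=\int_2^\infty(1+x)e^{-x}\,dx=4e^{-2}$. Hence
\[
B_1(2)\ge B_1(\infty)+2e^{-2}>-0.12+0.27>0 .
\]
Thus $d^P_1\ge2\ge\delta_1$, and by Theorem \ref{T4} the supremum on $I_1$ is not attained.
\end{proof}

\section*{Appendix B}
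This appendix treats full compensation, $l=c$, which BBI allow in their model but exclude from their bounds on the threshold. Now $B_n(0)=u(b)\ge0$ for all $n$, so we put $\nhi=\infty$ and let $K$ be the set of integers $k\ge\nlo$. There are also policies under which nobody balks. They have a steady state only if $\rho<1$, and we admit them only then, with $k=\infty$ in \eqref{obj}.

If $p=R$, the single quote $0$ attracts everybody and any other single quote attracts nobody. Each single quotation problem is then a choice between at most two values. The remaining cases are as follows.

\begin{proposition}
Let $l=c$.
\begin{itemize}
\item[(i.)] The conclusions of Theorems \ref{T1} and \ref{T3} hold, with $n_P$ and $n_S$ finite.
\item[(ii.)] If $p<R$, the conclusions of Theorem \ref{T2} hold. Moreover $S_c^*=\sup_{k\in K}S(k,d^P_k)$, and no single quote with a finite threshold attains this value.
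\end{itemize}
\end{proposition}

\begin{proof}
$(i.)$ The arguments for a fixed finite threshold and the proof of Lemma \ref{avg} are unchanged. An entering customer has $B_n\ge0$, so \eqref{bound} gives $w_n\to-\infty$ in both problems. As $V\ge V(0)=0$ up to $\tilde n$, the index $\tilde n$ is finite. A policy without balking earns at most $\lim_kV(k)\le V(n^*(w))$.

$(ii.)$ Here $\varphi(d)=u(b-cd)$, so every break-even quote equals $\delta=b/c>0$, and $d^P_n\ge\delta$. For $0<d<\infty$, $B_n(d)$ decreases strictly in $n$ to $u(b-cd)$. Hence the intervals $I_k$, $k\in K$, are as in Proposition \ref{range}, $d^P_n\downarrow\delta$, and nobody balks exactly when $d\le\delta$. As in Appendix A, the largest profit on $I_k$ is $P(k,d^P_{k-1})$. Since $\delta\le d^P_k$, the social supremum on $I_k$ is $S(k,d^P_k)$ and is not attained.

Suppose $\rho\ge1$. Only finite thresholds are admitted, and $P(k,d^P_{k-1})\le V(k)$ with $w_n=G_n(d^P_n)$. The weights in the average $V(k)$ have a divergent sum and $w_n\to-\infty$, so $V(k)\to-\infty$. Thus the profit has a maximum over $K$.

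Suppose $\rho<1$. Both $G_n$ and $G_n+B_n$ increase on $[0,\delta]$, so $\delta$ is the best quote without balking for either objective. The rewards from an entering customer lie between $p-c(n+1)/\mu$ and $R$. By dominated convergence,
\[
P(k,d^P_{k-1})\to P(\infty,\delta),\qquad S(k,d^P_k)\to S(\infty,\delta).
\]
The second limit gives the formula for $S_c^*$. As in $(i.)$, Lemma \ref{avg} with $w_n=G_n(\delta)$ shows that $P(k,\delta)$ eventually decreases strictly to $P(\infty,\delta)$. For large $k$ we therefore have $P(k,d^P_{k-1})\ge P(k,\delta)>P(\infty,\delta)$. By the first limit, the profit is maximized at a finite $k$.
\end{proof}

\end{document}
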